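\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bd}{\partial\mathcal{F}}
\newcommand{\inn}{\overline{\partial\mathcal{F}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}

\title{Limits of Network Flow Conditions for Semi-Supervised Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a clustered graph signal can be learned from $M$ noisy labels when the training set resolves the clusters by network flows, in the sense of Jung and Vesselinova. Let $\kappa$ be the condition number of the flows, $k$ the number of clusters, $\rho$ their spectral gap and $\sigma$ the noise level, and let edge weights be at most one. Below $M=\kappa/\rho$, the minimax total variation error has order $\kappa\sigma\min\{1,\sqrt{k/M}+\kappa/(M\sqrt\rho)\}$, with no logarithmic factor. Above $M=2\kappa/\rho$, the term containing $\rho$ disappears. We also find the order of the worst-case error of optimally tuned network Lasso. It has no such transition and can exceed the minimax error by a factor of order $\sqrt M$. The same loss is unavoidable for every estimator if the flows are replaced by the compatibility condition that they imply.
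\end{abstract}

\section{INTRODUCTION}

Semi-supervised regression on a graph infers a value at every node from noisy labels at a few nodes. When the values are constant on well-connected clusters, a standard method is the network Lasso (nLasso) \cite{HLB}, which penalizes total variation (TV).

Jung and Vesselinova \cite{JV} analyze nLasso for training sets that \emph{resolve} the clusters. This means that the $M$ labelled nodes, each contributing at most $K/M$, can supply prescribed flows across the cluster boundaries. They deduce a network compatibility condition (NCC) and bound the TV error in terms of a condition number $\kappa$ and the spectral gap $\rho$ of the clusters. They conclude that $M$ should scale like $\kappa\sigma/\rho$. We ask what the best guarantee under these hypotheses is, and whether anything is lost in passing from flows to the NCC.

Related work gives upper bounds. Flow conditions yield recovery without noise \cite{JH} and error bounds proportional to the total absolute noise \cite{JTM,MJ}. An extension to exponential families asks for $M$ of order $\kappa^4/\rho^2$ \cite{Jexp}, and similar hypotheses are used in federated learning \cite{STZJ,Jfed}. For fully labelled graphs and squared error, see the rates in \cite{HR} and the suboptimality of TV penalties on a chain in \cite{FG}. Lower bounds involving compatibility constants are known for the Lasso itself \cite{Bel,vdG}. We know of no lower bound for all estimators under the flow condition.

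{\bf Contribution.} Theorem~\ref{thm1} gives the minimax risk for resolving training sets on both sides of a threshold in $M$, which it locates within a factor of two. Below the threshold we construct exponentially many partitions resolved by one training set. We match the resulting lower bound by pooling labels along a multicommodity flow. Above the threshold the partition is unique, and we find the sharp constant for uniqueness. The closest result to this last statement is in \cite{BDS}: a partition uniquely minimizes the ratio cut if its spectral gap exceeds twice the largest outer degree of a node. Our hypothesis allows much larger outer degrees at individual nodes.

Theorem~\ref{thm2} gives the order of the risk of nLasso, including its logarithm, and shows that the NCC loses the threshold. It also corrects the main bound of \cite{JV}, which does not hold as stated (Section~\ref{sec:proof1}).

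{\bf Outline.} Section~\ref{sec:setup} defines the model and the risks. Section~\ref{sec:pool} introduces the pooled estimator. Section~\ref{sec:main} states and proves the main results.

{\bf Notation.} For a node set $S$, we write $1_S$ for its indicator and $m(S)$ for its number of labelled nodes. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and the product $\langle\cdot,\cdot\rangle$ are always taken \emph{over the labelled nodes only}. The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors that depend only on the flow parameter $L$ and, where it occurs, the margin $\gamma$.

\section{PROBLEM FORMULATION}
\label{sec:setup}

We use the model of \cite{JV}. The empirical graph $\mathcal G$ is finite, simple and connected, with nodes $\V$ and edge weights $0<W_e\le\omega^2$. Put $w_e=\sqrt{W_e}$, and let $w(S,S')$ be the sum of $w_e$ over the edges between disjoint sets $S$ and $S'$. For $z\in\mathbb R^\V$ define
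\[
\|z\|_\TV=\sum_{e=\{i,j\}}w_e|z_i-z_j|,\qquad Q(z)=\sum_{e=\{i,j\}}W_e(z_i-z_j)^2 .
\]

\subsection{Labels and Clusters}

On a training set $\M\subseteq\V$ of size $M$ we observe $y_i=\bar x_i+\eps_i$, with independent $\eps_i\sim N(0,\sigma^2)$. The signal $\bar x$ is constant on each cluster of an unknown partition $\F$. We split $\|z\|_\TV=\|z\|_{\bd}+\|z\|_{\inn}$ into the contributions of edges between clusters and within clusters.

The partition has \emph{spectral gap at least $\rho$} if the subgraph induced by each cluster has second Laplacian eigenvalue at least $\rho$. Singletons satisfy this by convention. Testing with indicators gives, for a cluster $\C$ and $\emptyset\ne S\subsetneq\C$,
\begin{equation}\label{cut}
\min\{w(S,\C\setminus S)^2,\ \omega\,w(S,\C\setminus S)\}\ \ge\ \rho\Big(\frac1{|S|}+\frac1{|\C\setminus S|}\Big)^{-1}\ \ge\ \frac\rho2\min\{m(S),m(\C\setminus S)\}.
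\end{equation}
Suppose that zero is a median of $z$ on the labelled nodes of every cluster. Integrating \eqref{cut} over the level sets of $z$ gives
\begin{equation}\label{cheeger}
\|z\|_{\inn}\ge\frac{\rho}{2\omega}\|z\|_1 .
\end{equation}
Let $Pz$ be equal on each cluster to the mean of $z$ over its labelled nodes. Discarding unlabelled nodes cannot increase $\min_c\sum_{i\in\C}(z_i-c)^2$, so every $z$ satisfies
\begin{equation}\label{poincare}
\|z-Pz\|_2^2\le Q(z)/\rho .
\end{equation}

\subsection{Resolving Training Sets}

A flow is an antisymmetric function $h(i,j)$ on the edges. Its demand at $i$ is $f_i=\sum_jh(i,j)$.

\begin{definition}[\cite{JV}]
Let $K>0$ and $L>1$. The set $\M$ \emph{resolves} $\F$ if, for every choice of signs on the boundary edges, there is a flow that carries $\pm Lw_e$ on these edges with the chosen signs, carries at most $w_e$ on every other edge, and has demands $|f_i|\le K/M$ on $\M$ and zero elsewhere.
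\end{definition}

Choosing the signs of $z_i-z_j$ in the identity $\sum_if_iz_i=\sum_{\{i,j\}}h(i,j)(z_i-z_j)$ gives
\begin{equation}\label{res}
L\|z\|_{\bd}\le\frac KM\|z\|_1+\|z\|_{\inn}\qquad\text{for all }z .
\end{equation}
The NCC of \cite{JV} is the weaker inequality with $\sqrt M\|z\|_2$ in place of $\|z\|_1$. We write
\[
\kappa=\frac K{L-1},\qquad a=\frac\kappa M,\qquad a_0=\frac K{LM}=\Big(1-\frac1L\Big)a,\qquad\delta=\frac{L-1}{L+1}.
\]
The condition number $(K+3)/(L-3)$ of \cite{JV} lies between $\kappa$ and $12\kappa$ in the range treated there.

For $x$ constant on clusters and arbitrary $z$, \eqref{res} implies
\begin{gather}
\|x\|_\TV\le a_0\|x\|_1,\label{const}\\
\|x+z\|_\TV-\|x\|_\TV\ \ge\ \|z\|_{\inn}-\|z\|_{\bd}\ \ge\ \delta\big(\|z\|_\TV-2a\|z\|_1\big).\label{cone}
\end{gather}
Under the NCC both hold with $\sqrt M\|\cdot\|_2$ in place of $\|\cdot\|_1$. In either case \eqref{const} shows that every cluster contains a labelled node.

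\subsection{Worst-Case Risk}

Fix $K,L,\rho,\omega,\sigma$ and $2\le k\le M$. A partition is \emph{admissible} if it has at most $k$ clusters, has spectral gap at least $\rho>0$, and is resolved by $\M$. A signal is admissible if it is constant on the clusters of such a partition. The minimax risk is
\[
R=\sup_{\mathcal G,\M}\ \inf_{\hat x}\ \sup_{\bar x\text{ admissible}}\E\|\hat x-\bar x\|_\TV .
\]
The estimator knows the graph, the training set and the parameters. The number of nodes is unrestricted. We write $R_{\rm NCC}$ for the same quantity when only the NCC is required of $\M$.

\section{THE POOLED NETWORK LASSO}
\label{sec:pool}

Up to a rescaling of its tuning parameter, nLasso is
\begin{equation}\label{nlasso}
\hat x\in\arg\min_x\ \tfrac12\|y-x\|_2^2+\tau\|x\|_\TV .
\end{equation}
We define $R_{\rm nL}$ like $R$, with the infimum restricted to solutions of \eqref{nlasso}. The choice of $\tau\ge0$ and of the minimizer may depend on the labels.

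Our estimator averages the residuals before measuring them. Let $T\in\mathbb R^{\M\times\M}$ be a stochastic matrix with rows $T_i$. We say that $T$ has \emph{congestion $t$} if there are flows $h^{(i)}$, $i\in\M$, with demands $1_{\{i\}}-T_i$ on $\M$ and zero elsewhere, such that $\sum_i|h^{(i)}(e)|\le tw_e$ on each edge. Since $z_i-(Tz)_i=\sum_{\{u,v\}}h^{(i)}(u,v)(z_u-z_v)$, this gives a pseudo-Poincar\'e inequality (cf.\ \cite{CSC}),
\begin{equation}\label{pseudo}
\|z-Tz\|_1\le t\|z\|_\TV .
\end{equation}

\medskip\noindent
{\bf Algorithm 1.} Input: $\mathcal G,\M,y,K,L$.
\begin{enumerate}
\item Minimize $\sum_i\|T_i\|_2$ over stochastic matrices $T$ with congestion $1/(4a)$.
\item Output a minimizer $\hat x$ of $2a\delta\|T(y-x)\|_1+\|x\|_\TV$.
\end{enumerate}
The steps are a second-order cone program and a linear program, both of polynomial size. Neither uses $k$, $\rho$ or $\sigma$. The next lemma adapts the argument of \cite{JTM,MJ}, which corresponds to $T=I$.

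\begin{lemma}\label{lem:pool}
For admissible $\bar x$, Algorithm 1 satisfies $\E\|\hat x-\bar x\|_\TV\le8a\sigma\sum_i\|T_i\|_2$.
\end{lemma}
\begin{proof}
Let $z=\hat x-\bar x$. Optimality and the triangle inequality give
\[
2a\delta\|Tz\|_1+\|\hat x\|_\TV-\|\bar x\|_\TV\le4a\delta\|T\eps\|_1 .
\]
By \eqref{pseudo}, $2a\|z\|_1\le2a\|Tz\|_1+\|z\|_\TV/2$. So by \eqref{cone} the left side is at least $\delta\|z\|_\TV/2$. Hence $\|z\|_\TV\le8a\|T\eps\|_1$, and $\E|(T\eps)_i|\le\sigma\|T_i\|_2$.
\end{proof}

\section{STATISTICAL LIMITS OF RESOLVING TRAINING SETS}
\label{sec:main}

\subsection{Spreading Flows over a Cluster}

To use Lemma~\ref{lem:pool}, every labelled node must spread its own commodity over many others at low congestion. General flow-cut theorems lose a logarithm in such problems \cite{LR}. The square-root growth of cuts in \eqref{cut} lets us avoid this loss. The proof uses the duality behind spreading metrics \cite{ENRS} and a Vitali covering at each scale.

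\begin{lemma}\label{lem:spread}
Let $\C$ have spectral gap at least $\rho$, and let $0<s\le m(\C)/2$. There is a stochastic matrix on $\C\cap\M$ with entries at most $1/s$ and congestion $91\sqrt{s/\rho}$, whose flows stay inside $\C$.
\end{lemma}
\begin{proof}
We work in the subgraph $\C$. A \emph{plan} chooses, for each labelled $i$, simple paths from $i$ to $\lceil s\rceil$ distinct labelled nodes, possibly including $i$. It sends $1/\lceil s\rceil$ along each path. Every convex combination of plans gives a stochastic matrix with entries at most $1/s$.

By the minimax theorem it suffices to show the following. For all edge lengths $\ell_e\ge0$ with $\sum_ew_e\ell_e=1$, some plan has $\sum_e\ell_e\,\mathrm{load}(e)\le91\sqrt{s/\rho}$. Let $d$ be the shortest-path distance for these lengths. Let $r_i(s)$ be the distance from $i$ to its $\lceil s\rceil$-th nearest labelled node, counting $i$ first. The plan that uses the nearest nodes costs at most $A(s)=\sum_{i\in\C\cap\M}r_i(s)$, and $A(s)=0$ for $s\le1$.

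Write $r_i=r_i(s)$ and $I=\{i:r_i>4r_i(s/64)\}$. Scan $I$ in order of decreasing $r_i$. Select $i$ if $d(i,i')\ge(r_i+r_{i'})/2$ for all previously selected $i'$, and call the selected set $I_0$. Every $j\in I$ has some $i\in I_0$ with $r_j\le r_i$ and $d(i,j)<r_i$. Fewer than $s$ labelled nodes lie at distance less than $r_i$ from $i$. Therefore
\[
\sum_{j\in I}r_j\le s\sum_{i\in I_0}r_i .
\]

The functions $g_i=(r_i/2-d(i,\cdot))_+$, $i\in I_0$, are $1$-Lipschitz and have disjoint supports. If $g_i(u)>0$ and $g_{i'}(v)>0$ with $i\ne i'$, the selection rule gives $g_i(u)+g_{i'}(v)\le d(u,v)$. Thus $\sum_i|g_i(u)-g_i(v)|\le d(u,v)$ for all $u,v$, and so $\sum_i\|g_i\|_\TV\le1$.

For $r_i/4<r<r_i/2$, the ball $\{d(i,\cdot)<r\}$ contains between $s/64$ and $s$ labelled nodes. By \eqref{cut}, the edges leaving it have total $w$-weight at least $\sqrt{\rho s/128}$. Integrating over $r$ gives $\|g_i\|_\TV\ge(r_i/4)\sqrt{\rho s/128}$. Altogether,
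\[
A(s)\le4A(s/64)+4\sqrt{128}\,\sqrt{s/\rho}.
\]
Since $4\cdot91/8+4\sqrt{128}<91$, induction gives $A(s)\le91\sqrt{s/\rho}$.
\end{proof}

\subsection{Optimal Rates}

The critical size of the training set is $M_0=\kappa\omega/\rho$.

\begin{theorem}\label{thm1}
\begin{enumerate}
\item[(a)] For all parameters,
\[
\kappa\sigma\sqrt{\frac kM}\ \lesssim\ R\ \le\ 8\kappa\sigma\min\Big\{1,\ \sqrt{\frac{2k}M}+\frac{364\,\kappa}{M\sqrt\rho}\Big\},
\]
and Algorithm 1 achieves the upper bound.
\item[(b)] If $M\le(1-\gamma)M_0$ with $\gamma\in(0,1)$, then
\[
R\asymp\kappa\sigma\min\Big\{1,\ \sqrt{\frac kM}+\frac{\kappa}{M\sqrt\rho}\Big\}.
\]
\item[(c)] If $M>(2-1/L)M_0$, then each pair $(\mathcal G,\M)$ has at most one admissible partition, and
\[
R\asymp\kappa\sigma\sqrt{k/M}.
\]
For every $L>1$, uniqueness fails with any smaller constant in place of $2-1/L$. If $M>32M_0$, the partition can be found without the values $y_i$, by at most $2k$ eigenvector computations and $2k$ linear programs.
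\end{enumerate}
\end{theorem}

For $\rho\ge\omega^2$, the risk therefore falls from order $\kappa\sigma$ to order $\kappa\sigma\sqrt{k/M}$ while $M$ at most doubles. The next result shows that this fall is absent for nLasso, and absent under the NCC. Put
\[
\mu=\max\{\sqrt\rho,\ \rho/\omega\},\qquad p=\frac{\kappa}{M\mu},\qquad\psi(p)=p\sqrt{\log(1+p^{-2})}\le1 .
\]

\begin{theorem}\label{thm2}
For all parameters,
\[
R_{\rm nL}\asymp\kappa\sigma\big(\sqrt{k/M}+\psi(p)\big),\qquad R_{\rm NCC}\gtrsim\kappa\sigma\big(\sqrt{k/M}+\min\{1,p\}\big).
\]
The upper bound for nLasso holds with constant $49$, with deterministic $\tau$, and under the NCC alone.
\end{theorem}

For example, take $k=2$, $\rho=\omega=1$ and $\kappa=M/33$. Then $R\asymp\kappa\sigma/\sqrt M$, whereas $R_{\rm nL}\asymp R_{\rm NCC}\asymp\kappa\sigma$. By the two theorems, these ratios never have larger order than $\sqrt M$.

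The theorems also determine, up to constants, the number of labels beyond which the risk is at most $\zeta\kappa\sigma$, for small $\zeta$. For the best estimator and for nLasso, respectively, it is
\[
\frac k{\zeta^2}+\min\Big\{\frac{\kappa}{\zeta\sqrt\rho},\ \frac{\kappa\omega}\rho\Big\}
\qquad\text{and}\qquad
\frac k{\zeta^2}+\frac{\sqrt{\log(1/\zeta)}}{\zeta}\min\Big\{\frac\kappa{\sqrt\rho},\ \frac{\kappa\omega}\rho\Big\}.
\]
So the scale $\kappa/\rho$ identified in \cite{JV} does govern the problem. For the best estimator it is a cost that does not grow with the accuracy required.

\subsection{Proof of Theorem \ref{thm1}}
\label{sec:proof1}

Dividing every $w_e$ by $\omega$ divides $K$ and the loss by $\omega$, and divides $\rho$ by $\omega^2$. We may thus assume $\omega=1$ in both proofs. Then $M/M_0=\rho/a$.

\paragraph{Upper bound in (a).}
Apply Lemma~\ref{lem:spread} in each cluster with $s=\min\{\rho/(364a)^2,\ m(\C)/2\}$. The resulting block-diagonal matrix has congestion $1/(4a)$ and $\|T_i\|_2\le s^{-1/2}$. Hence
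\[
\sum_i\|T_i\|_2\le\frac{364aM}{\sqrt\rho}+\sum_{\C}\sqrt{2m(\C)}\le\frac{364aM}{\sqrt\rho}+\sqrt{2kM}.
\]
The identity matrix is also feasible, with value $M$. Now apply Lemma~\ref{lem:pool}.

\paragraph{Tools for the lower bounds.}
A \emph{link of strength $\alpha$} consists of $\lceil\alpha\rceil$ edges with $w_e=\alpha/\lceil\alpha\rceil$. Its total $W$-weight exceeds $\alpha^2/(\alpha+1)$. In particular, it exceeds $\rho$ when $\alpha\ge2\mu$.

A \emph{hub} is a clique of $N$ nodes with unit weights, a prescribed number of which are labelled. Edges entering a hub end at distinct nodes. We always choose $N$ last and sufficiently large. Hubs then have three properties.

(H1) \emph{A hub can redistribute its inflow among its links and labelled nodes in any prescribed way.} Indeed, suppose the nodes of a unit clique of size $n$ hold surpluses $g_u$ with $|g_u|\le n/2$. Sending $(g_u-g_v)/n$ from $u$ to $v$ respects the capacities and leaves every node with the mean surplus. Apply this to inflow minus prescribed outflow, which has mean zero and is bounded independently of $N$.

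(H2) \emph{A cluster made of a hub and a fixed remainder has gap at least $\rho$ if, for some $\rho'>\rho$, its quadratic form is at least $\rho'\sum_iz_i^2$ for all $z$ vanishing on the hub.} To see this, shift an arbitrary $z$ to have mean zero on the hub $H$. On the edges entering $H$, use
\begin{equation}\label{young}
(u+v)^2\ge(1-\theta)u^2-v^2/\theta\qquad(0<\theta<1).
\end{equation}
The form is then at least $(N-1/\theta)\sum_{i\in H}z_i^2+(1-\theta)\rho'\sum_{i\notin H}z_i^2$. Take $\theta$ small and then $N$ large.

(H3) \emph{Replacing $z$ on a hub by a constant within its range there does not increase $\|z\|_\TV$.} This holds because the hub's own edges contribute at least $N-1$ times the length of that range.

We use Assouad's method \cite{Tsy} in the following form. Let $B_1,\dots,B_n$ be disjoint node sets with no edges between them, with $m(B_j)\le b$ and $w(B_j,\V\setminus B_j)\ge\alpha$. For $J\subseteq\{1,\dots,n\}$ put $x^J=x^\emptyset+(\sigma/\sqrt b)\sum_{j\in J}1_{B_j}$. Then every estimator satisfies
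\begin{equation}\label{assouad}
\max_J\E_J\|\hat x-x^J\|_\TV\ge0.15\,n\alpha\sigma/\sqrt b .
\end{equation}
Indeed, if $x^{\hat J}$ is nearest to $\hat x$, then $\|\hat x-x^J\|_\TV\ge\alpha\sigma|\hat J\triangle J|/(2\sqrt b)$. For uniform $J$, deciding whether $j\in J$ is a test between two Gaussians whose means are at most $\sigma$ apart. Any such test errs with probability greater than $0.3$.

\paragraph{Lower bound in (a).}
Let $m_0=\lfloor M/k\rfloor$. Arrange $k$ hubs in a path, each with $m_0$ or $m_0+1$ labels, and join neighbours by links of strength $a_0m_0/2$. Take the hubs as clusters. Each receives a boundary flow of at most $La_0m_0=Km_0/M$, so the partition is admissible by (H1). Apply \eqref{assouad} to every second hub, with $x^\emptyset=0$ and $b=2m_0$. This gives $R\gtrsim ka_0\sigma\sqrt{m_0}\asymp\kappa\sigma\sqrt{k/M}$.

This example contradicts the main theorem of \cite{JV} as stated. That theorem bounds $\prob\{\|\hat x-\bar x\|_\TV\ge\eta\}$ by two terms that decay exponentially in the cluster size and in the squared spectral gap, respectively. Take $k=2$, $K=2$, $L=5$ and $M$ fixed. Size and gap both equal $N$, so the bound tends to zero as $N\to\infty$ for every $\eta>0$. Yet for one of the two signals above, any estimator errs by a fixed positive amount with probability greater than $0.3$. The proof in \cite{JV} averages the noise over all nodes of a cluster, including the unlabelled ones.

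\paragraph{Proof of (b).}
Here $\rho\le(1-\gamma)a$. Set
\[
b=\begin{cases}1&\text{if }\rho\le a^2/(a+1),\\ \lceil4L\rho/(\gamma^3a^2)\rceil&\text{otherwise,}\end{cases}
\qquad n=\Big\lfloor\frac{(L-1)M}{4Lb}\Big\rfloor .
\]
In the second case $a/(a+1)<1-\gamma$. This gives $a+1<1/\gamma$, $\rho/a^2>\gamma$ and $b\ge4L/\gamma^2$. In both cases $b^{-1/2}\gtrsim\min\{1,a/\sqrt\rho\}$, so by (a) it suffices to prove $R\gtrsim\kappa\sigma/\sqrt b$. If $n=0$, then $b\gtrsim M$ and this follows from (a). Assume $n\ge1$.

Take $n$ fully labelled unit cliques $B_1,\dots,B_n$ of size $b$, called blocks. Divide the remaining labels evenly between two hubs $H_0$ and $H_1$, so that each has at least $M/4$. Join each block to each hub by a link of strength $ab$. Spread the edges of a link evenly over the block, at most $\lceil a\rceil$ per node. Let $\F_J$ consist of $H_1\cup\bigcup_{j\in J}B_j$ and its complement. We show that all $2^n$ partitions $\F_J$ are admissible.

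\emph{Flows.} A block receives a net flow $g$ with $|g|\le Lab$ over its boundary link. It forwards $g/L$ evenly over its other link and absorbs the rest evenly. Each of its nodes absorbs at most $(L-1)a=K/M$. If $b>1$, the links leave a surplus of at most $(L+1)/\gamma\le b/2$ in absolute value at each node. The clique flow from (H1) therefore evens out these surpluses. Each hub receives at most $nLab\le K/4$, which its labelled nodes can absorb.

\emph{Spectral gap.} By (H2), it suffices to consider one block together with one link whose far ends have value zero. For $b=1$, the link has $W$-weight greater than $a^2/(a+1)\ge\rho$, as required. For $b>1$, let $\bar z$ be the mean on the block and $v=\sum_{i\in B_j}(z_i-\bar z)^2$. By \eqref{young} with $\theta=\gamma/2$, the quadratic form is at least
\[
\Big(b-\frac2{\gamma^2}\Big)v+\Big(1-\frac\gamma2\Big)\frac{a^2b}{ab+1}\cdot b\bar z^2 .
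\]
The coefficient of $v$ exceeds $2/\gamma^2>a>\rho$. The coefficient of $b\bar z^2$ also exceeds $\rho$, because
\[
\frac{ab+1}{a^2b}=\frac1a+\frac1{a^2b}\le\frac{1-3\gamma/4}\rho .
\]
Since $v+b\bar z^2=\sum_{i\in B_j}z_i^2$, (H2) applies.

Now use \eqref{assouad} with $x^\emptyset=(\sigma/\sqrt b)1_{H_1}$ and $\alpha=2ab$. It gives $R\ge0.3\,na\sigma\sqrt b\gtrsim\kappa\sigma/\sqrt b$.

\paragraph{Uniqueness in (c).}
Let $\F\ne\F'$ be admissible. A \emph{cell} is a non-empty set $S=\C\cap\C'$ with $\C\in\F$ and $\C'\in\F'$. Put $u_S=w(S,\C\setminus S)$ and $u'_S=w(S,\C'\setminus S)$. Applying \eqref{res} to $1_S$ for both partitions gives
\[
Lu'_S\le(L-1)a\,m(S)+u_S,\qquad Lu_S\le(L-1)a\,m(S)+u'_S .
\]
Hence $\max\{u_S,u'_S\}\le a\,m(S)$ for every cell.

Choose $\C'\in\F'\setminus\F$. By \eqref{const}, its cells satisfy $\sum_{S\subseteq\C'}u_S\le w(\C',\V\setminus\C')\le a_0m(\C')$. So some cell $S=\C\cap\C'$ has $u_S\le a_0m(S)$. If $S=\C$, then $S\subsetneq\C'$ and $u'_S\le a_0m(S)$ by \eqref{const}. After exchanging the partitions if necessary, we thus have a cell $S\subsetneq\C$ with $0<u_S\le a_0m(S)$. Summing over the other cells of $\C$ also gives $u_S\le a\,m(\C\setminus S)$. By \eqref{cut},
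\[
\rho\le\frac{u_S}{|S|}+\frac{u_S}{|\C\setminus S|}\le a_0+a=(2-1/L)a .
\]
This proves uniqueness for $M>(2-1/L)M_0$. The estimator $Py$ is then available. By \eqref{const}, its risk is at most $a_0\E\|P\eps\|_1\le\kappa\sigma\sqrt{k/M}$, which matches (a).

\paragraph{Sharpness in (c).}
Take three fully labelled unit cliques of sizes $n',n,n'$, where $n'=\lceil nL/(L-1)\rceil$ and $n$ is large. Join the middle clique to each outer clique by one unit edge, and choose $K$ so that $a=1/n$. Merging the middle clique with either outer clique gives a resolved partition into two clusters. Indeed, an outer clique can absorb $L$, while the middle one absorbs $L-1$ and forwards $1$.

For a signal on the merged cluster, let $\Delta$ be the difference of the two clique means and $v$ the sum of squares about them. By \eqref{young}, the quadratic form is at least $(n-2/\theta)v+(1-\theta)\Delta^2$. The sum of squares about the overall mean is $v+\Delta^2/(1/n+1/n')$. So both partitions are admissible for some $\rho=(1-o(1))(1/n+1/n')$, and $\rho/a\to2-1/L$ as $n\to\infty$.

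\paragraph{Computation in (c).}
Let $\rho>32a$, and let $\F$ be admissible. We combine a spectral step with cut improvement, in the spirit of \cite{AL}. Extending signals by zero shows that \eqref{res} holds on every connected union of clusters, with the same value of $K/M$. We work in such a subgraph, starting with $\mathcal G$. If it has one labelled node, it is a cluster.

Otherwise, let $v$ minimize $Q(v)$ subject to $\langle v,1\rangle=0$ and $\|v\|_2=1$. This is an eigenvector problem once the unlabelled nodes are eliminated. Let $c$ be a median of $v$ on the labelled nodes, put $g=(v-c)|v-c|$, and let $\hat u$ minimize
\[
\Phi(u)=2a_0\|g-u\|_1+\|u\|_\TV .
\]

First, $\hat u$ is constant on clusters. Let $u'$ equal, on each cluster, a median of $\hat u$ over its labelled nodes, and let $z=\hat u-u'$. From $\Phi(\hat u)\le\Phi(u')$ and \eqref{res},
\[
2a_0\|z\|_1\ge\|z\|_{\inn}-\|z\|_{\bd}\ge(1-1/L)\|z\|_{\inn}-a_0\|z\|_1 .
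\]
So $\|z\|_{\inn}\le3a\|z\|_1$, while \eqref{cheeger} gives $\|z\|_{\inn}\ge16a\|z\|_1$. Hence $\|z\|_{\inn}=0$.

Second, $\hat u$ is not constant if the subgraph has at least two clusters. The centred indicator of a cluster with at most half of the labels shows, by \eqref{const}, that $Q(v)\le2a$. Thus $\|v-Pv\|_2<1/4$ by \eqref{poincare}. Put $u=(Pv-c)|Pv-c|$. Then $\|u\|_1\le\|v-c\|_2^2=\|g\|_1$. Since $\|v-c\|_2\ge1$, the Cauchy--Schwarz inequality gives
\[
\|g-u\|_1\le2\|v-Pv\|_2\|v-c\|_2<\|g\|_1/2 .
\]
With \eqref{const}, this yields $\Phi(u)<2a_0\|g\|_1$. The right side is the minimum of $\Phi$ over constants, because zero is a median of $g$.

So we stop if $\hat u$ is constant, and otherwise recurse on the connected components of the sets where $\hat u$ takes a fixed value. This finds $\F$ in at most $2k-1$ calls. \qed

\subsection{Proof of Theorem \ref{thm2}}

The term $\kappa\sigma\sqrt{k/M}$ in both lower bounds follows from Theorem~\ref{thm1}(a). Write $z=\hat x-\bar x$.

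\paragraph{Lower bound for nLasso.}
We follow the idea of \cite{Bel} that a small penalty lets noise through and a large one creates bias. Put $\beta=\max\{a,2\mu\}$ and $q=a/\beta=\min\{1,p/2\}$, so that $\psi(q)\gtrsim\psi(p)$. If $Mq<16$, then $\psi(q)\lesssim\sqrt q\lesssim M^{-1/2}$ and we are done. Assume $Mq\ge16$, and let $n=\lfloor M/4\rfloor$.

The first cluster is an unlabelled hub $H_0$ with $2n$ labelled leaves, each attached by a link of strength $\beta$. The second is a hub $H_1$ with the other $M-2n\ge2n$ labels. Join the hubs by a link of strength $\alpha=2na_0/L$. The boundary flow is at most $2na_0$. The hub $H_1$ can absorb it, and so can the leaves, since $a_0\le\min\{\beta,K/M\}$. By (H1) and (H2) the partition is admissible.

Let $\bar x=(\kappa\sigma\lceil\alpha\rceil/\alpha)1_{H_1}$, and group the leaves into $n$ pairs. Let $\bar z_0$ and $\bar z_1$ be the means of $z$ over the labelled nodes of the two clusters, and define $\bar\eps_0,\bar\eps_1$ likewise. By (H3) and $2n\beta\ge\alpha$,
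\begin{equation}\label{two}
\|z\|_\TV\ge\max\Big\{\alpha|\bar z_0-\bar z_1|,\ \beta\sum_{\text{pairs }\{i,j\}}|z_i-z_j|\Big\}.
\end{equation}

Define $t$ by $\prob\{|\eps_i-\eps_j|\ge3\sigma t\}=q/2$. Gaussian tail estimates give $qt\gtrsim\psi(q)$. Consider the event that $\bar\eps_0\ge\bar\eps_1$ and that at least $nq/4$ pairs have $|\eps_i-\eps_j|\ge3\sigma t$. The two conditions are independent. The number of such pairs is binomial with mean $nq/2\ge1$, so it has a median of at least $\lfloor nq/2\rfloor\ge nq/4$. The event therefore has probability at least $1/4$. On it, we bound the error for all $\tau$ at once.

Suppose $\tau\le\sigma t/\beta$. Optimality at a leaf gives $|z_i-\eps_i|\le\tau\beta\le\sigma t$. By \eqref{two}, $\|z\|_\TV\ge\beta\sigma tnq/4\gtrsim\kappa\sigma t$.

Suppose $\tau>\sigma t/\beta$. Either $\|z\|_\TV\ge\kappa\sigma$, or $\hat x$ increases strictly along every edge from $H_0$ to $H_1$. In the latter case, optimality with respect to adding a constant on either cluster gives
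\[
\bar z_0=\bar\eps_0+\frac{\tau\alpha}{2n},\qquad\bar z_1=\bar\eps_1-\frac{\tau\alpha}{M-2n}.
\]
By \eqref{two}, $\|z\|_\TV\ge\tau\alpha^2/(2n)\gtrsim\kappa\sigma qt$. In every case $\|z\|_\TV\gtrsim\kappa\sigma\psi(p)$.

\paragraph{Lower bound under the NCC.}
Let $n=\lfloor M\min\{1/4,\ a_0^2/(16\mu^2)\}\rfloor$. If $n=0$, the term $\sqrt{k/M}$ dominates. Otherwise use the graph from Theorem~\ref{thm1}(b), with $n$ blocks of size one and links of strength $\alpha=K/(2L\sqrt{nM})\ge2\mu$. Every $\F_J$ has gap at least $\rho$ by (H2).

Let each block absorb all of its boundary flow, and let each hub absorb its own evenly over its labelled nodes. The demands satisfy
\[
\|f\|_2^2\le L^2\alpha^2(n+8n^2/M)\le K^2/M .
\]
The derivation of \eqref{res} and the Cauchy--Schwarz inequality now give the NCC. By \eqref{assouad}, $R_{\rm NCC}\ge0.3\,n\alpha\sigma\gtrsim\kappa\sigma\min\{1,p\}$.

\paragraph{Upper bound for nLasso.}
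For $r>0$, let $d_r$ be the Euclidean distance from $\eps$ to
\[
\mathcal K_r=\{\xi\in\mathbb R^\M:\langle\xi,v\rangle\le r\|v\|_\TV\text{ for all }v\},
\]
and take $\tau=2r/\delta$. First-order optimality in \eqref{nlasso} gives $\|z\|_2^2\le\langle\eps,z\rangle-\tau(\|\hat x\|_\TV-\|\bar x\|_\TV)$. With the NCC form of \eqref{cone},
\[
\|z\|_2^2+r\|z\|_\TV\le\big(d_r+4ra\sqrt M\big)\|z\|_2,\qquad\text{so}\qquad\|z\|_\TV\le\frac{d_r^2}{2r}+8ra^2M .
\]
Put $\phi=\sqrt{k/M}+\psi(p)$, $r=6\sigma\phi/a$ and $t^2=2\log(1+p^{-2})$. Then $r\ge4\sigma t/\mu$ and $e^{-t^2/2}=p^2/(1+p^2)\le\psi(p)^2$. Lemma~\ref{lem:noise} below gives $\E d_r^2\le8\sigma^2M\phi^2$. Hence $\E\|z\|_\TV\le49\kappa\sigma\phi$. \qed

\medskip
It remains to control the noise without any dependence on the number of edges. We use a combination familiar from discrepancy theory \cite{Rot}. For a standard Gaussian vector $g$, \v Sid\'ak's inequality \cite{Sid} states that an intersection of symmetric slabs has probability at least the product of their probabilities. Maurey's inequality \cite{Mau} states that $\E\exp(\mathrm{dist}(g,B)^2/4)\le1/\prob\{g\in B\}$ for every Borel set $B$.

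\begin{lemma}\label{lem:noise}
If $t>0$ and $r\ge4\sigma t/\mu$, then $\E d_r^2\le\sigma^2(k+8Me^{-t^2/2})$.
\end{lemma}
\begin{proof}
By scaling, let $\sigma=1$. If $B\subseteq\mathbb R^\M$ satisfies $(I-P)B\subseteq\mathcal K_r$, then $d_r^2\le\|P\eps\|_2^2+\mathrm{dist}(\eps,B)^2$. Since $\E\|P\eps\|_2^2\le k$, it suffices to find such a $B$ with $\E\,\mathrm{dist}(\eps,B)^2\le8Me^{-t^2/2}$.

If $\mu=\rho$, take $B=[-t,t]^\M$. For $\xi\in B$, the vector $(I-P)\xi$ is bounded by $2t$ and sums to zero on each cluster. It lies in $\mathcal K_r$ by \eqref{cheeger}. Also $\E(|\eps_i|-t)_+^2\le e^{-t^2/2}$.

If $\mu=\sqrt\rho$, orient the edges and put $(Dv)_e=w_e(v_i-v_j)$ for $e=(i,j)$. By \eqref{poincare}, there is a matrix $S$ with $M$ rows and operator norm at most one such that $v-Pv=\rho^{-1/2}SDv$ on $\M$. Its columns satisfy $\|s_e\|_2\le1$ and $\sum_e\|s_e\|_2^2\le M$. The set
\[
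B=\{\xi:|\langle\xi,s_e\rangle|\le t\text{ for all }e\}
\]
satisfies $(I-P)B\subseteq\mathcal K_r$. For $t^2<2$, the required bound follows from $0\in B$. For $t^2\ge2$ and $s_e\ne0$,
\[
\prob\{|\langle\eps,s_e\rangle|>t\}\le e^{-t^2/(2\|s_e\|_2^2)}\le\|s_e\|_2^2\,e^{-t^2/2}\le1/e .
\]
\v Sid\'ak's inequality gives $\prob\{\eps\in B\}\ge\exp(-2Me^{-t^2/2})$. Maurey's and Jensen's inequalities then give $\E\,\mathrm{dist}(\eps,B)^2\le8Me^{-t^2/2}$.
\end{proof}

\section{CONCLUSION}

We have determined, up to constants, how many labels are needed in the worst case under the flow and spectral gap hypotheses of \cite{JV}. Resolving flows limit the contribution of each labelled node, whereas the NCC limits only a mean square. This difference produces a threshold in the minimax risk and can be worth a factor of order $\sqrt M$, which nLasso does not recover.

Three questions remain open. We do not know the order of the risk in the window between $M_0$ and $(2-1/L)M_0$. Between $(2-1/L)M_0$ and $32M_0$ we know the rate, but have not shown that it can be attained efficiently. Finally, our lower bounds treat $L$ as fixed, and their dependence on $L$ is not optimized.

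\begin{thebibliography}{99}
\bibitem{AL} R. Andersen and K. Lang. An algorithm for improving graph partitions. \emph{SODA}, 2008.
\bibitem{Bel} P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\bibitem{BDS} M. Boedihardjo, S. Deng and T. Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627.
\bibitem{CSC} T. Coulhon and L. Saloff-Coste. Isop\'erim\'etrie pour les groupes et les vari\'et\'es. \emph{Rev. Mat. Iberoamericana} 9, 1993.
\bibitem{ENRS} G. Even, J. Naor, S. Rao and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. \emph{J. ACM} 47, 2000.
\bibitem{FG} Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. arXiv:1703.01421.
\bibitem{HLB} D. Hallac, J. Leskovec and S. Boyd. Network Lasso: clustering and optimization in large graphs. \emph{KDD}, 2015.
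\bibitem{HR} J.-C. H\"utter and P. Rigollet. Optimal rates for total variation denoising. \emph{COLT}, 2016.
\bibitem{Jexp} A. Jung. Learning networked exponential families with network Lasso. arXiv:1905.09056.
\bibitem{Jfed} A. Jung. Analysis of total variation minimization for clustered federated learning. arXiv:2403.06298.
\bibitem{JH} A. Jung, A. O. Hero, A. Mara, S. Jahromi, A. Heimowitz and Y. C. Eldar. Semi-supervised learning in network-structured data via total variation minimization. arXiv:1901.09838.
\bibitem{JTM} A. Jung, N. Tran and A. Mara. When is network Lasso accurate? arXiv:1704.02107.
\bibitem{JV} A. Jung and N. Vesselinova. Analysis of network Lasso for semi-supervised regression. \emph{AISTATS}, 2019. We refer to the version arXiv:1808.07249.
\bibitem{LR} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 1999.
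\bibitem{MJ} A. Mara and A. Jung. Recovery conditions and sampling strategies for network Lasso. arXiv:1709.01402.
\bibitem{Mau} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 1991.
\bibitem{Rot} T. Rothvoss. Constructive discrepancy minimization for convex sets. \emph{FOCS}, 2014.
\bibitem{STZJ} Y. SarcheshmehPour, Y. Tian, L. Zhang and A. Jung. Clustered federated learning via generalized total variation minimization. arXiv:2105.12769.
\bibitem{Sid} Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vdG} S. van de Geer. On tight bounds for the Lasso. arXiv:1804.00989.
\end{thebibliography}

\end{document}
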